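\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\tx}{\tilde x}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A short analysis of bandits with predicted context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits in which the agent sees an unbiased prediction of each context and knows the covariance of the prediction error. Guo, Xu and Murphy showed that an importance-weighted measurement error correction learns the reward model and leads to sublinear regret. We give a short proof of their estimation and regret guarantees from first principles. The main observation is that any failure of the estimator, whether a singular matrix or a large error, makes a single nonnegative random variable much larger than its mean. Markov's inequality then bounds the probability of failure. The argument also shows that the regret bounds hold at every horizon and need no fourth-moment assumption.
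\end{abstract}

\section{Introduction}

In a contextual bandit, an agent repeatedly picks an action in light of side information and learns from the reward it receives. In areas such as mobile health, this information is often a prediction: a model infers a person's stress level from sensors, and the agent decides whether to intervene. The reward then depends on the true context while the action depends on its noisy version. The first dependence biases least squares, and the second defeats the classical correction for measurement error.

\citet{gxm} resolved both difficulties by adding importance weights to that correction. Their main results are a finite-sample bound for the resulting estimator and regret bounds for the algorithm \texttt{MEB} (Measurement Error Bandit) built on it. In dimension $d$ and over $T$ rounds, the regret is $\tilde{\mathcal O}(dT^{2/3})$ against the optimal policy and $\tilde{\mathcal O}(d\sqrt T)$ against a benchmark that must keep exploring.

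\medskip\noindent\textbf{Our contributions.}
We reprove Theorem 2.1, Theorem 2.2 and Corollary 2.1 of \citet{gxm} for the same estimator and algorithm. Each follows from the statement with the same number below. There are two simplifications.

First, the original proof controls a Gram matrix and a cross-moment vector separately, each by Freedman's inequality and a covering argument, and combines them by perturbing a matrix inverse. We bound the failure probability of the estimator in one step. Beyond conditioning, the tools are Markov's, Jensen's and the Cauchy--Schwarz inequalities, and $e^y\le1+y+y^2$ for $|y|\le 1$.

Second, the regret of a round depends only on the estimation error truncated at a constant. With the fourth-moment bound that boundedness already provides, our sample size condition fails only when the truncated error bound is trivial. Thus one summation handles both benchmarks, and no conditions on $T$ have to be checked.

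\subsection{Related work}

\noindent\textbf{Bandit with noisy context.}
The closest work is \citet{gxm}, and we know of no other proof of its finite-sample guarantees. Besides the model and the method, we take from it the conditional mean identities \eqref{eq:means} and the greedy comparison in \eqref{eq:greedy}, both of which we derive again. \citet{gx} view the estimator as the root of a weighted estimating equation and prove asymptotic normality. Other work gives the agent different information, such as the distribution of each context \citep{kk} or an auxiliary sample of fully observed contexts \citep{yzg}.

\medskip\noindent\textbf{Mixtures of exponential supermartingales.}
Our one-step exponential bound is the standard one behind inequalities such as that of \citet{freedman}. Averaging such bounds over a parameter is the method of mixtures, familiar in linear bandits from \citet{aps}. \citet{ziemann} uses uniform mixtures over ellipsoids to obtain a Bernstein inequality for vector martingales.

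\medskip\noindent\textbf{PAC-Bayesian bounds for matrices and regression.}
Following \citet{cg}, \citet[Section 2.1]{zhiv} bounds operator norms by averaging a bilinear form over a product of balls. We use this device, with Jensen's inequality in place of entropy duality. \citet[Section 4]{catoni} adds a scalar coordinate to treat the design and the response of a regression together. Our step is to apply these devices directly to the corrected estimating equation, at a point supplied by the failure of the estimator.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $\succeq$ is the positive semidefinite order. The symbol $\tilde{\mathcal O}$ hides logarithmic factors and the constants in the assumptions.

\section{Guarantees for measurement error adjustment}

\subsection{Problem setting}

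The contexts $x_1,\dots,x_T\in\mathbb R^d$ are fixed and hidden. Let $\cH_t$ be the history $(\tx_\tau,a_\tau,r_\tau)_{\tau\le t}$. In round $t$ the agent sees $\tx_t=x_t+\epsilon_t$, where $\epsilon_t$ is independent of $\cH_{t-1}$ and has mean zero and known covariance $\Sigma_{e,t}$. It draws $a_t\in\{0,1\}$ with probabilities $\pi_t(a)=\pi_t(a\mid\tx_t,\cH_{t-1})>0$ and receives
\[
r_t=\langle\theta^*_{a_t},x_t\rangle+\eta_t,\qquad \E[\eta_t\mid\cH_{t-1},\epsilon_t,a_t]=0.
\]
The three assumptions of this section are those of \citet{gxm}.

\begin{assumption}[Boundedness]\label{ass:bounded}
For all $t$ and $a$, we have $\|\tx_t\|\le1$, $\|\theta_a^*\|\le R_\theta$ and $|r_t|\le R$, where $R_\theta,R>0$.
\end{assumption}

We put $\bar R=R+R_\theta$ and note that $\|x_t\|=\|\E\tx_t\|\le1$. Let $a_t^*$ maximize $\langle\theta_a^*,x_t\rangle$ over $a$. The regret against a benchmark $\pi'$ is
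\[
\Reg(T;\pi')=\sum_{t\in[T]}\sum_{a\in\{0,1\}}\big(\pi'_t(a)-\pi_t(a)\big)\langle\theta_a^*,x_t\rangle .
\]

\noindent\textbf{Setting 1.} (Standard setting) The benchmark $\pi^*$ always plays $a_t^*$.

\smallskip\noindent\textbf{Setting 2.} (Clipped policy setting) Each action must have probability at least $p_0\in(0,\frac12]$. The benchmark $\bar\pi^*$ plays $a_t^*$ with probability $1-p_0$.

\subsection{Estimation error of the weighted estimator}

Fix deterministic distributions $\pi_\tau^{nd}$ on $\{0,1\}$. For a time $t$ and an action $a$, both suppressed in the notation, let $W_\tau=1_{\{a_\tau=a\}}\pi_\tau^{nd}(a)/\pi_\tau(a)$ and
\[
G=\sum_{\tau\le t}\big(W_\tau\tx_\tau\tx_\tau^\top-\pi_\tau^{nd}(a)\Sigma_{e,\tau}\big),\qquad
b=\sum_{\tau\le t}W_\tau\tx_\tau r_\tau,\qquad
A=\sum_{\tau\le t}\pi_\tau^{nd}(a)x_\tau x_\tau^\top .
\]
The estimator of \citet{gxm} is $\hat\theta_a^{(t)}=G^{-1}b$. If $G$ is singular, it may be any function of $\cH_t$. We denote its error by
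\[
\Delta_t=\max_{a\in\{0,1\}}\|\hat\theta_a^{(t)}-\theta_a^*\|.
\]

\begin{assumption}\label{ass:design}
There are $\xi,\nu,\lambda_0>0$ such that, for all $t\in[T]$ and unit vectors $u$:
(i) $\E\langle u,\tx_t\rangle^4\le\xi/d^2$;
(ii) $\E\langle u,\tx_t\rangle^2\le\nu/d$;
(iii) if $t\ge\sqrt T$, then $A\succeq(\lambda_0t/d)I_d$ for both actions.
\end{assumption}

Since $\langle u,x_\tau\rangle^2\le\E\langle u,\tx_\tau\rangle^2$, parts (ii) and (iii) force $\lambda_0\le\nu$. The following theorem is proved in Appendix \ref{app:est}.

\begin{theorem}\label{thm:est}
Let Assumptions \ref{ass:bounded} and \ref{ass:design} hold. Let $t\in[T]$ be a time at which the matrix inequalities in (iii) hold, for example any $t\ge\sqrt T$. Suppose that $\pi_\tau(a)\ge q$ for all $\tau\le t$ and both actions, where $q>0$ is a constant. For $\delta\in(0,1]$ put $L=2d+\log(4/\delta)$. If
\begin{equation}\label{eq:size}
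qt\ge\max\Big\{\frac{16\,dL}{\lambda_0},\ \frac{256\,\xi L}{\lambda_0^2}\Big\},
\end{equation}
then with probability at least $1-\delta$, the matrix $G$ is invertible for both actions and
\begin{equation}\label{eq:radius}
\Delta_t\le s:=\frac{16\bar R}{\lambda_0}\sqrt{\frac{\nu dL}{qt}} .
\end{equation}
\end{theorem}

For comparison, let $q_t=\min_{\tau\le t,\,a}\pi_\tau(a)$. Theorem 2.1 of \citet{gxm} states that if
\begin{equation}\label{eq:oldsize}
q_tt\ge C_1(d+\log t)\max\{d/\lambda_0,\ \xi/\lambda_0^2\},
\end{equation}
then with probability at least $1-8/t^2$,
\begin{equation}\label{eq:old}
\Delta_t\le\frac{C\bar Rd}{\lambda_0}\max\left\{\frac{d+\log t}{q_tt},\ \frac{\sqrt\nu+\sqrt\xi}{\sqrt d}\sqrt{\frac{d+\log t}{q_tt}}\right\}.
\end{equation}
Take $q=q_t$ and $\delta=t^{-2}$ in Theorem \ref{thm:est}, so that $L\le4(d+\log t)$. This gives their statement with $C_1=1024$ and $C=32$, even with the first entry of the maximum and the term $\sqrt\xi$ deleted from \eqref{eq:old}.

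\begin{remark}
The original proof treats $q_t$ as a constant, as we just did. Appendix \ref{app:random} covers a random $q_t$ as well. The original statement reads $t\in[T]$, but its proof also uses the inequalities in (iii) at time $t$. They are needed, since before time $\sqrt T$ all true and observed contexts could be zero.
\end{remark}

\subsection{Regret of \texttt{MEB}}

The algorithm takes a warm-up length $T_0$ and exploration probabilities $p_0^{(t)}\in(0,\frac12]$.

\begin{quote}
\textbf{Algorithm 1} (\texttt{MEB}; \citealp{gxm}). In round $t$:
\begin{enumerate}
\item If $t\le T_0$, use any policy that gives each action probability at least $p_0^{(t)}$.
\item If $t>T_0$, let $\tilde a_t$ maximize $\langle\hat\theta_a^{(t-1)},\tx_t\rangle$ over $a$. Play $\tilde a_t$ with probability $1-p_0^{(t)}$ and the other action with probability $p_0^{(t)}$.
\end{enumerate}
\end{quote}

The benchmarks see $x_t$, so one more assumption is used to keep the prediction error from reversing the order of the actions.

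\begin{assumption}\label{ass:small}
For some $\rho\in(0,1)$ and all $t\in[T]$, almost surely $|\langle\theta_1^*-\theta_0^*,\epsilon_t\rangle|\le\rho\,|\langle\theta_1^*-\theta_0^*,x_t\rangle|$.
\end{assumption}

The next theorem bounds regret by the truncated error of whatever estimates the algorithm uses (proof in Appendix \ref{app:reg}).

\begin{theorem}\label{thm:reg}
Under Assumptions \ref{ass:bounded} and \ref{ass:small}, Algorithm 1 satisfies the following almost surely.

(i) In the standard setting,
\[
\Reg(T;\pi^*)\le2T_0R_\theta+\sum_{t=T_0+1}^T\Big(2p_0^{(t)}R_\theta+\frac{2}{1-\rho}(\Delta_{t-1}\wedge R_\theta)\Big).
\]

(ii) In the clipped policy setting, with $p_0^{(t)}\equiv p_0$,
\[
\Reg(T;\bar\pi^*)\le2T_0R_\theta+\frac{2(1-2p_0)}{1-\rho}\sum_{t=T_0+1}^T(\Delta_{t-1}\wedge R_\theta).
\]
\end{theorem}

The two theorems together give the regret rates (proof in Appendix \ref{app:cor}).

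\begin{corollary}\label{cor:reg}
Let Assumptions \ref{ass:bounded}, \ref{ass:design}(ii)--(iii) and \ref{ass:small} hold. For every $T\ge1$, each of the following bounds holds for Algorithm 1 with probability at least $1-1/T$.

(i) In the standard setting, with $T_0=\lceil2dT^{2/3}\rceil$ and $p_0^{(t)}=\frac12\wedge t^{-1/3}$,
\[
\Reg(T;\pi^*)\le dT^{2/3}\left\{9R_\theta+\frac{182\sqrt\nu\,\bar R}{(1-\rho)\lambda_0}\sqrt{1+\frac{\log T}{d}}\right\}.
\]

(ii) In the clipped policy setting, with $T_0=\lceil2d\sqrt T\rceil$ and $p_0^{(t)}\equiv p_0$,
\[
\Reg(T;\bar\pi^*)\le d\sqrt T\left\{6R_\theta+\frac{128\sqrt\nu\,(1-2p_0)\bar R}{\sqrt{p_0}\,(1-\rho)\lambda_0}\sqrt{1+\frac{\log T}{d}}\right\}.
\]
\end{corollary}

This implies Corollary 2.1 of \citet{gxm}. That result uses the same tuning, has $\sqrt\nu+\sqrt\xi+1$ in place of $\sqrt\nu$, allows failure probability $16/\sqrt T$, and requires $T$ to exceed a problem-dependent threshold.

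\section{Discussion and conclusions}

The guarantees for \texttt{MEB} rest on one exponential moment. It controls the invertibility of the corrected Gram matrix and the accuracy of the estimator at the same time. The fourth moment enters only through the sample size condition \eqref{eq:size}, which is why it disappears from the regret.

\medskip\noindent\textbf{Limitations and future directions.}
We treat the main setting of \citet{gxm}, with two actions and known error covariances, and do not revisit its variants. The regret rates in $d$ and $T$ are unchanged. In particular, we do not settle their question of whether $T^{2/3}$ is optimal in the standard setting.

\appendix

\section{Analysis of the weighted estimator}

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}

Fix an action $a$ and write $\theta^*=\theta_a^*$ and $\hat\theta=\hat\theta_a^{(t)}$. Say that the estimator \emph{fails} if $G$ is singular or $\|\hat\theta-\theta^*\|>s$. Let $\gamma=8dL/(\lambda_0t)$ and $K=\mathbb B\times\mathbb B\times[-1,1]$. For $z=(u,v,\alpha)\in K$ define
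\[
F(z)=u^\top\Big[\frac\alpha s(b-G\theta^*)+(A-G)v\Big],
\qquad
M=\frac1{\operatorname{vol}K}\int_Ke^{\gamma F(z)}\,dz .
\]
We show that failure implies $M\ge2^{-2d-1}e^{2L}$, whereas $\E M\le e^L$. By Markov's inequality, failure then has probability at most $2^{2d+1}e^{-L}\le\delta/2$. Adding this over the two actions proves the theorem.

\medskip\noindent\textbf{Failure makes $M$ large.}
On failure there are a unit vector $w$ and a number $\alpha_0\in[0,1]$ with
\[
Gw=\frac{\alpha_0}{s}(b-G\theta^*).
\]
Indeed, if $G$ is singular, take a unit null vector and $\alpha_0=0$. Otherwise take $w=(\hat\theta-\theta^*)/\|\hat\theta-\theta^*\|$ and $\alpha_0=s/\|\hat\theta-\theta^*\|$. At the point $z_0=(w,w,\alpha_0)\in K$, we therefore have
\[
\gamma F(z_0)=\gamma\,w^\top Aw\ge\gamma\lambda_0t/d=8L .
\]
The set $(z_0+K)/2$ lies in $K$ and occupies a fraction $2^{-2d-1}$ of its volume. Under the uniform distribution on this set, $u$ and $(v,\alpha)$ are independent, with means $w/2$ and $(w,\alpha_0)/2$. Since $F$ is bilinear in $u$ and $(v,\alpha)$, the mean of $\gamma F$ there is $\gamma F(z_0)/4\ge2L$. Jensen's inequality gives $M\ge2^{-2d-1}e^{2L}$.

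\medskip\noindent\textbf{The mean of $M$ is small.}
Given $(\cH_{\tau-1},\epsilon_\tau)$, the weight $W_\tau\in[0,1/q]$ has mean $\pi_\tau^{nd}(a)\le1$, hence second moment at most $1/q$, and $W_\tau\eta_\tau$ has mean zero. Writing $\E_\tau=\E[\,\cdot\mid\cH_{\tau-1}]$, we get
\begin{equation}\label{eq:means}
\E_\tau[W_\tau\tx_\tau\tx_\tau^\top]=\pi_\tau^{nd}(a)(x_\tau x_\tau^\top+\Sigma_{e,\tau}),\qquad
\E_\tau[W_\tau\tx_\tau r_\tau]=\pi_\tau^{nd}(a)x_\tau x_\tau^\top\theta^* .
\end{equation}
Fix $z\in K$. By \eqref{eq:means}, $F(z)=\sum_{\tau\le t}(Y_\tau-\E_\tau Y_\tau)$, where
\[
Y_\tau=W_\tau\langle u,\tx_\tau\rangle\Big[\frac\alpha s\big(r_\tau-\langle\theta^*,\tx_\tau\rangle\big)-\langle v,\tx_\tau\rangle\Big].
\]
Assumption \ref{ass:bounded} gives
\begin{equation}\label{eq:pointwise}
|Y_\tau|\le W_\tau\,|\langle u,\tx_\tau\rangle|\,\big(\bar R/s+|\langle v,\tx_\tau\rangle|\big),
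\end{equation}
and Cauchy--Schwarz gives $\E[\langle u,\tx_\tau\rangle^2\langle v,\tx_\tau\rangle^2]\le\xi/d^2$. Substituting the values of $\gamma$ and $s$, and using \eqref{eq:size} and $\lambda_0\le\nu$, we find
\begin{equation}\label{eq:two}
\begin{aligned}
\gamma|Y_\tau|&\le\frac\gamma q\Big(\frac{\bar R}s+1\Big)=\frac12\sqrt{\frac{dL}{\nu qt}}+\frac{8dL}{\lambda_0qt}\le\frac18+\frac12<1,\\
\gamma^2\,\E_\tau Y_\tau^2&\le\frac{2\gamma^2}q\Big(\frac{\bar R^2\nu}{s^2d}+\frac\xi{d^2}\Big)=\frac Lt\Big(\frac12+\frac{128\,\xi L}{\lambda_0^2qt}\Big)\le\frac Lt .
\end{aligned}
\end{equation}
Since $e^y\le1+y+y^2$ for $|y|\le1$, it follows that
\[
\E_\tau e^{\gamma(Y_\tau-\E_\tau Y_\tau)}\le e^{-\gamma\E_\tau Y_\tau}\big(1+\gamma\E_\tau Y_\tau+L/t\big)\le e^{L/t}.
\]
Conditioning successively on $\cH_{t-1},\dots,\cH_0$ yields $\E e^{\gamma F(z)}\le e^L$. Averaging over $z\in K$ gives $\E M\le e^L$. \qed

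\subsection{Additional comments on a random minimum probability}\label{app:random}

This extension is not needed for the regret bounds. Suppose only that the probabilities $\pi_\tau(a)$ are positive, and fix a constant $q\le1$ satisfying \eqref{eq:size}. In rounds where $\pi_\tau(a)<q$, replace $Y_\tau$ by $\E[Y_\tau\mid\cH_{\tau-1},\epsilon_\tau]$. Whether this happens is determined by $(\cH_{\tau-1},\epsilon_\tau)$, so $\E_\tau Y_\tau$ is unchanged. In those rounds \eqref{eq:pointwise} holds with $1$ in place of $W_\tau$, so \eqref{eq:two} remains valid. The mixture formed from the modified variables thus has mean at most $e^L$, and it equals $M$ on $\{q_t\ge q\}$. Hence
\[
\mathbb P(q_t\ge q\text{ and the estimator fails for some action})\le\delta .
\]

Take $\delta=t^{-3}$, so that again $L\le4(d+\log t)$, and add this bound over those $q\in\{1/t,2/t,\dots,1\}$ that satisfy \eqref{eq:size}. Suppose that $q_t$ satisfies \eqref{eq:oldsize} with $C_1=2048$. Taking traces in (iii) shows that $\lambda_0\le1$, so $q_tt\ge1$. Then $q=\lfloor q_tt\rfloor/t\ge q_t/2$ is one of these grid points. Therefore, outside an event of probability at most $t^{-2}$, condition \eqref{eq:oldsize} implies \eqref{eq:old} with $C=32\sqrt2$.

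\section{Analysis of \texttt{MEB}}

\subsection{Proof of Theorem \ref{thm:reg}}\label{app:reg}

Let $g_t=|\langle\theta_1^*-\theta_0^*,x_t\rangle|\le2R_\theta$. Round $t$ contributes $g_t\,\pi_t(1-a_t^*)$ to the standard regret and $g_t\,[\pi_t(1-a_t^*)-p_0]$ to the clipped regret. In particular, the warm-up costs at most $2T_0R_\theta$. For $t>T_0$,
\[
\pi_t(1-a_t^*)=p_0^{(t)}+(1-2p_0^{(t)})1_{\{\tilde a_t\ne a_t^*\}} .
\]
If $\tilde a_t\ne a_t^*$, then Assumption \ref{ass:small} and the choice of $\tilde a_t$ give
\begin{equation}\label{eq:greedy}
(1-\rho)g_t\le\langle\theta^*_{a_t^*}-\theta^*_{\tilde a_t},\tx_t\rangle
\le\langle\hat\theta^{(t-1)}_{a_t^*}-\hat\theta^{(t-1)}_{\tilde a_t},\tx_t\rangle+2\Delta_{t-1}\le2\Delta_{t-1}.
\end{equation}
Thus $g_t1_{\{\tilde a_t\ne a_t^*\}}\le\frac2{1-\rho}(\Delta_{t-1}\wedge R_\theta)$. Summing over $t$ proves both parts. \qed

\subsection{Proof of Corollary \ref{cor:reg}}\label{app:cor}

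All action probabilities are at least $q$, where $q=\frac12T^{-1/3}$ in (i) and $q=p_0$ in (ii). In both cases $T_0\ge\sqrt T$.

Since $\|\tx_t\|\le1$, Assumption \ref{ass:design}(ii) implies Assumption \ref{ass:design}(i) with $\xi=\nu d$. For this $\xi$, and because $\lambda_0\le\nu$, condition \eqref{eq:size} says exactly that $s\le\bar R$. When it does not hold, we have $R_\theta<s$. In either case, therefore, Theorem \ref{thm:est} shows that $\Delta_t\wedge R_\theta\le s$ with probability at least $1-\delta$, for each $T_0\le t<T$.

Take $\delta=T^{-2}$, so that $L\le4(d+\log T)$. By a union bound and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, with probability at least $1-1/T$,
\[
\sum_{t=T_0}^{T-1}(\Delta_t\wedge R_\theta)\le\frac{64\sqrt\nu\,\bar Rd}{\lambda_0}\sqrt{\frac Tq}\,\sqrt{1+\frac{\log T}d}.
\]
Insert this in Theorem \ref{thm:reg}. Part (i) follows from $T_0\le3dT^{2/3}$, $\sum_{t\le T}p_0^{(t)}\le\frac32T^{2/3}$ and $128\sqrt2<182$. Part (ii) follows from $T_0\le3d\sqrt T$. \qed

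\end{document}
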